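# A One-Derivative Proof of the Discriminative Representation of $f$-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Reid, Williamson and Smola express an $f$-divergence as a weighted integral, over misclassification costs, of reductions in Bayes risk. We prove their theorem by differentiating one function and integrating the result once. The shortest earlier proofs we know expand $f$ in piecewise linear functions and then convert the resulting divergences into risks. Our argument produces the risks and their weights directly, with no splitting of the integral, integration by parts or substitution. It covers all pairs of distributions, including singular pairs and infinite divergences, and it extends to nonsmooth $f$. We also give a short proof of the error bound for the associated estimator.

## 1 Introduction

Two distributions $Q$ and $R$ can be compared through an $f$-divergence $I_f(Q,R)=\int f(dQ/dR)\,dR$ [1], or through the risk of the best classifier that tells them apart. The main theorem of Song et al. [2] connects the two:

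$$I_f(Q,R)=\int_0^1 \Delta r_c\,\gamma(c)\,dc. \tag{1}$$

Here $\Delta r_c$ is the amount by which an observation lowers the Bayes risk at cost $c$, and the weight $\gamma$ depends only on $f$.

Song et al. deduce (1) from an older representation in which the prior varies and the cost is fixed. That result is due to Österreicher and Vajda [3], among others. Liese and Vajda [4] and Reid and Williamson [5] derive it from Taylor expansions, and Liese [6] simplifies the derivation by representing $f$ through elementary convex functions. For the equivalent "hockey-stick" form of Sason and Verdú [7], direct proofs are given by Hirche and Tomamichel [8] and by Hiai, Mosonyi and Tomamichel [9]. These proofs are elementary. However, they begin by decomposing $f$, so further work is needed to reach the risks and weights in (1).

We instead move a predicted class probability from the prior to the posterior. When the prediction passes $c$, the risk at cost $c$ drops by some amount. A score built from the tangent to $f$ rises at exactly $\gamma(c)$ times that amount. Adding up these changes gives (1).

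The ingredients are classical. Scoring predictions by tangents goes back to Savage [10], and our score is the integrand of the variational formula used by Nguyen et al. [11]. The link between proper scores and cost-weighted losses is due to Shuford et al. [12] and Schervish [13]. The correspondence between the weights of scores and of divergences is in [5]. Differentiating in the point of tangency is a standard proof of Taylor's formula and appears in [9, Remark III.6]. Our contribution is to use this calculation, carried out in the cost variable, as the whole proof of (1).

Section 2 states the theorem, and Section 3 explains the argument and compares it with earlier ones. We then treat the estimator (Section 4) and nonsmooth $f$ (Section 5). Complete proofs are in the Appendix.

## 2 $f$-Divergences and Cost-weighted Classification

**Binary Classification** Draw a label $Y\in\{-1,1\}$ uniformly. Then draw $X$ from $Q$ if $Y=1$ and from $R$ otherwise. The law of $X$ is $P=\frac12(Q+R)$, and $\mathbb E$ denotes expectation under $P$. The posterior probability $\eta=\eta(X)\in[0,1]$ of the positive label satisfies

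$$dQ=2\eta\,dP,\qquad dR=2(1-\eta)\,dP,\qquad \mathbb E\eta=\tfrac12 .$$

**$f$-Divergences** Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Written with the densities above, the definition of the divergence is

$$I_f(Q,R):=\mathbb E\,\varphi(\eta),\qquad \varphi(p):=2(1-p)\,f\Big(\frac{p}{1-p}\Big). \tag{2}$$

The values $\varphi(0)$ and $\varphi(1)$ are defined as limits and may be $+\infty$. This is the usual convention where a density vanishes [4].

**Cost-weighted Risk** At cost $c\in(0,1)$, a prediction $a\in[0,1]$ is read as the positive label when $c\le a$. A false positive costs $c$ and a false negative costs $1-c$. If the positive label has probability $p$, the expected loss is therefore $c(1-p)$ when $c\le a$, and $(1-c)p$ otherwise. With $[\cdot]$ denoting an indicator, this is

$$L_c(a,p)=(1-c)p-(p-c)\,[c\le a]. \tag{3}$$

**Bayes Risk** The prediction $a=p$ minimizes (3), giving

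$$r_c(p):=L_c(p,p)=\min\{(1-c)p,\;c(1-p)\}.$$

DeGroot's statistical information [14] compares the Bayes risks before and after $X$ is seen:

$$\Delta r_c:=r_c(\tfrac12)-\mathbb E\,r_c(\eta). \tag{4}$$

**Theorem 1** ([2, Theorem 1]) *Let $f:(0,\infty)\to\mathbb R$ be convex and twice differentiable with $f(1)=0$, and put*

$$\gamma(c):=\frac{2}{(1-c)^3}\,f''\Big(\frac{c}{1-c}\Big).$$

*Then (1) holds, as an equality in $[0,\infty]$, for every pair of distributions $Q,R$.*

The version of [2] available to us prints the exponent $2$ in place of $3$. This is a misprint, since the antiderivative in equation (9) of [2] differentiates to the weight above. As a check, take $f(t)=(t-1)^2/(t+1)$, $Q=(\frac34,\frac14)$ and $R=(\frac14,\frac34)$. Then $\gamma=16$ and $\Delta r_c=\frac12\max\{0,\frac14-|c-\frac12|\}$, and both sides of (1) equal $\frac12$. The exponent $2$ would give $\frac14$ on the right.

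## 3 Deriving the Representation from One Derivative

For $c\in(0,1)$ write $t=c/(1-c)$. Replacing $f$ in (2) by its tangent at $t$ gives the score

$$T(c,p):=2(1-p)f(t)+2\big(p-(1-p)t\big)f'(t). \tag{5}$$

Predicting the posterior earns expected score $I_f(Q,R)$, because a tangent agrees with $f$ at its point of contact. Predicting the prior earns expected score $f(1)=0$. Between the two, the score changes according to

$$\frac{\partial T}{\partial c}(c,p)=(p-c)\,\gamma(c). \tag{6}$$

The factor $p-c$ is the drop in the risk (3) as the prediction passes $c$. Hence the total gain in score is the $\gamma$-weighted total reduction in risk, which is Theorem 1.

**Comparison with Earlier Proofs** Table 1 lists the steps of the most direct earlier route to (1) that we know. Any proof must relate $f$ to $f''$, and the integrated form of (6) is equivalent to Taylor's formula. The saving is that this one calculation also supplies the Bayes risks and the weight, so the conversion steps disappear.

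Table 1: Steps from the definitions to (1).

| Task | Route through [9], [8] and [2] | This paper |
|---|---|---|
| Introduce $f''$ | Expand $f$, with one integral on each side of a base point [9, Lemma III.5 or Remark III.6] | Integrate (6) |
| Allow vanishing densities | Two boundary calculations, one by parts [9, Lemmas III.4 and III.8] | Monotone convergence |
| Average over $X$ | Tonelli's theorem | Tonelli's theorem |
| Identify the risks | Two-case conversion of hockey-stick divergences [8, (2.55)] | Read off from (3) |
| Obtain the weight | A substitution in each integral [8, Corollary 2.7] | Already in (6) |
| Fix the prior at $\frac12$ | Exchange prior and cost [2] | Not needed |

## 4 Stability of the Estimator

Song et al. turn (1) into an estimator under the assumption that $\eta\in[\eta_0,1-\eta_0]$ for some $\eta_0\in(0,\frac12)$. Let $G:=\int_{\eta_0}^{1-\eta_0}\gamma(c)\,dc$. Divide $[\eta_0,1-\eta_0]$ into consecutive closed intervals $J_1,\dots,J_n$, each of $\gamma$-mass $G/n$, and fix $c_j\in J_j$. Given independent observations $x_1,\dots,x_m$ from $P$ and a posterior estimate $\hat\eta$ with values in $[0,1]$, the estimator is

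$$\hat I_f:=\frac Gn\sum_{j=1}^n\Big(r_{c_j}(\tfrac12)-\frac1m\sum_{i=1}^m r_{c_j}\big(\hat\eta(x_i)\big)\Big).$$

As in [2], we separate the errors due to fitting, sampling and quadrature. We remove the fitting error first, which allows $\hat\eta$ to depend on the same observations.

**Theorem 2** *In this setting, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\hat I_f-I_f|\le G\left(\max_i|\hat\eta(x_i)-\eta(x_i)|+\sqrt{\frac{\ln(2/\delta)}{32m}}+\frac1n\right).$$

The analysis in [2] uses a logistic model with features of norm at most $1$. It takes as an input the parameter rate $\|\hat\theta-\theta\|=O(m^{-1/2})$ in probability. In that model $|\hat\eta-\eta|\le\frac14\|\hat\theta-\theta\|$. With the same input, Theorem 2 therefore gives the rate $O(m^{-1/2})+O(n^{-1})$ of [2, Theorem 6].

## 5 Nonsmooth Extension

The representations in [4, 6, 9] allow any convex $f$, and so does our argument. Let $g(c):=f'_+\big(c/(1-c)\big)$, where $f'_+$ is the right derivative. This function is nondecreasing and right-continuous, so it defines a Stieltjes measure $dg$ on $(0,1)$.

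**Theorem 3** *Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $\gamma(dc):=2\,dg(c)/(1-c)$. Then for all $Q,R$,*

$$I_f(Q,R)=\int_{(0,1)}\Delta r_c\,\gamma(dc).$$

For example, $f(t)=|t-1|$ gives a point mass of size $8$ at $c=\frac12$, so the variational divergence equals $8\,\Delta r_{1/2}$.

## Appendix

**Proof of Theorem 1** Fix $p\in(0,1)$. Since $p-(1-p)t=(p-c)/(1-c)$ and $dt/dc=(1-c)^{-2}$, definition (5) gives $T(p,p)=\varphi(p)$ and

$$\frac{\partial T}{\partial c}(c,p)=2\big(p-(1-p)t\big)\frac{f''(t)}{(1-c)^2}=(p-c)\gamma(c).$$

Integrating from $\frac12$ to $p$ and using (3),

$$
\begin{aligned}
\varphi(p)-T(\tfrac12,p)
&=\int_0^1(p-c)\big([c\le p]-[c\le\tfrac12]\big)\,\gamma(c)\,dc\\
&=\int_0^1\big(L_c(\tfrac12,p)-r_c(p)\big)\,\gamma(c)\,dc .
\end{aligned}
\tag{7}
$$

The integrand is nonnegative and continuous in $p$, and it does not decrease as $p$ moves away from $\frac12$. By monotone convergence, (7) also holds at $p=0$ and $p=1$.

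Now put $p=\eta$ and take expectations, using Tonelli's theorem on the right. Both $T(\frac12,\cdot)$ and $L_c(\frac12,\cdot)$ are affine and $\mathbb E\eta=\frac12$, so their expectations are $T(\frac12,\frac12)=f(1)=0$ and $r_c(\frac12)$. Hence

$$I_f(Q,R)=\int_0^1\big(r_c(\tfrac12)-\mathbb E\,r_c(\eta)\big)\,\gamma(c)\,dc=\int_0^1\Delta r_c\,\gamma(c)\,dc.\qquad\blacksquare$$

The integration leading to (7) does not require $f''$ to be continuous. The fundamental theorem of calculus holds for any function that is differentiable at every point of a compact interval and has an integrable derivative [15, Theorem 7.21]. Here $\gamma$ is locally integrable, because $(1-c)\gamma(c)$ is the derivative of the monotone function $c\mapsto 2f'(t)$.

**Proof of Theorem 2** Let $h:=\frac1n\sum_j r_{c_j}$. This function is $1$-Lipschitz with values in $[0,\frac14]$, and

$$\hat I_f=G\Big(h(\tfrac12)-\frac1m\sum_i h(\hat\eta(x_i))\Big).$$

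First, replacing $\hat\eta$ by $\eta$ changes this by at most $G\max_i|\hat\eta(x_i)-\eta(x_i)|$.

Second, Hoeffding's inequality [16] says that an average of $m$ independent variables in $[0,\frac14]$ deviates from its mean by at least $d$ with probability at most $2e^{-32md^2}$. So, with probability at least $1-\delta$, replacing the average of the $h(\eta(x_i))$ by $\mathbb E h(\eta)$ costs at most $G\sqrt{\ln(2/\delta)/(32m)}$. What remains is $\frac Gn\sum_j\Delta r_{c_j}$.

Last, $r_c(p)=\min\{p,c\}-cp$ gives

$$\Delta r_c=\min\{\tfrac12,c\}-\mathbb E\min\{\eta,c\}.$$

This vanishes outside $[\eta_0,1-\eta_0]$. It is $1$-Lipschitz in $c$, being a difference of two nondecreasing $1$-Lipschitz functions. By Theorem 1,

$$\Big|\frac Gn\sum_j\Delta r_{c_j}-I_f\Big|\le\sum_j\int_{J_j}|\Delta r_{c_j}-\Delta r_c|\,\gamma(c)\,dc\le\frac Gn\sum_j|J_j|\le\frac Gn .$$

Adding the three errors proves the bound. $\blacksquare$

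**Proof of Theorem 3** Define $T$ by (5) with $g(c)$ in place of $f'(t)$. A convex function is locally absolutely continuous, so $d(f(t))=g\,dt$. Since $t$ is smooth in $c$, the Stieltjes product rule gives

$$d_cT(c,p)=2\big(p-(1-p)t\big)\,dg(c)=(p-c)\,\gamma(dc).$$

By right-continuity, $T(b,p)-T(a,p)$ is the integral of $[c\le b]-[c\le a]$ against this measure, for all $a,b\in(0,1)$. Thus (7) holds with $\gamma(dc)$ in place of $\gamma(c)\,dc$. The measure $\gamma$ is nonnegative and $\sigma$-finite, so monotone convergence and Tonelli's theorem complete the proof as for Theorem 1. $\blacksquare$
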